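# On the Competitive Ratio of Oblivious and Differentially Private Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online caching against an observer who sees every address that the cache reads from or writes to memory. We consider a cache of size $k$ and $n\ge 2k$ indivisible, writable pages, and we charge only for page transfers. When the observer may learn only the total number of transfers, we show that the optimal competitive ratio on long request sequences is
$$\Theta\left(\log n+\frac{\log^2 k}{\log\log\log k}\right).$$
Thus the ratio $O(\log k\log n)$ of a cache placed in front of an oblivious RAM can be improved, but the classical ratio $\Theta(\log k)$ must nearly be squared. Differential privacy (DP) can be much cheaper. For sequences of length $T$, we make the whole address trace $(\varepsilon,\delta)$-DP with ratio $O(\log n+\log k\cdot\log(\varepsilon^{-1}\log(T/\delta)))$, and we determine the optimal ratio for small $\varepsilon,\delta$ and large $T$. Finally, if requests may be stalled, then the times of all transfers can be made DP as well, at the displayed ratio and with expected running time linear in $T$ plus the cost bound.

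## 1 Introduction

A caching algorithm serves page requests online from a small, fast memory. Its cost is compared with that of the best offline algorithm, and the optimal randomized competitive ratio for a cache of size $k$ is $\Theta(\log k)$ [FKL+91].

The traffic between a cache and memory exposes information about the requests. Ghazi, Kumar, Manurangsi, Nelson, Sealfon, and Zhou [GKM+26] asked whether differential privacy (DP) [DMNS06] can limit this exposure without giving up competitiveness. They showed that privatizing the hit/miss bit of every request forces linearly many misses when there are enough pages, whereas the total number of misses can be privatized cheaply.

They also pointed out that the latter guarantee is insufficient for a trusted processor whose accesses to shared memory are visible. There one can send the misses through an oblivious RAM (ORAM) [GO96]. This multiplies the cost by the ORAM overhead, and it still exposes when the misses occur. We determine what it costs to protect the entire memory traffic.

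### 1.1 Our Contributions

Let $[n]$ be the set of pages, where $n\ge 2k$ and $k\ge2$. The input $\mathcal R=r_1,\dots,r_T$ is fixed in advance, and $T$ is public. Each request reads or writes one page and is revealed after its predecessor is served. Serving a request requires the current version of its page to be in the cache. A write makes all other copies of the page stale.

The cache has $k$ frames and initially holds $[k]$. There are also $O(1)$ scratch frames, which must be empty whenever a request is served. Memory has unboundedly many cells, and its initial layout is up to the algorithm. A *transfer* loads a cell into a frame or stores a frame into a cell.

As usual in paging, pages can be copied and discarded but not split or encoded, and computation and bookkeeping are free. Contents are hidden from the observer, who sees $\mathsf{trace}(\mathcal R)$, the sequence of directions and addresses of the transfers. The *cost* is the length of the trace. An algorithm is *$(\alpha,\beta)$-competitive* if its expected cost is at most $\alpha\cdot\mathsf{OPT}+\beta$, where $\mathsf{OPT}$ is the minimum number of misses of a non-private offline algorithm.

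**Cost-Obliviousness and Trace-DP.** We consider two guarantees. The second is differential obliviousness [WCM18, CCMS19], applied to caching.

**Definition 1.1** (Cost-obliviousness)**.** *An algorithm is* cost-oblivious *if the distribution of $\mathsf{trace}(\mathcal R)$ given its length does not depend on $\mathcal R$. An algorithm* leaks at most $\lambda$ bits *if the mutual information $I(\mathcal R;\mathsf{trace}(\mathcal R))$ is at most $\lambda$ for every distribution of $\mathcal R$.*

**Definition 1.2** (Trace-DP)**.** *An algorithm is* $(\varepsilon,\delta)$-traceDP *if, for all $\mathcal R,\mathcal R'$ that differ in one request and every set $E$ of traces,*
$$\Pr[\mathsf{trace}(\mathcal R)\in E]\le e^\varepsilon\Pr[\mathsf{trace}(\mathcal R')\in E]+\delta.$$

**Main Results.** Logarithms are binary. Put $\Lambda(x)=\log x/\log\log\log x$ for $x\ge16$, put $\Lambda(x)=\Lambda(16)$ for $x<16$, and define
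$$\rho(x)=\log n+\log k\cdot\Lambda(\min\{k,x\}).$$

**Theorem 1.3.**

1. *There is a cost-oblivious $(O(\rho(k)),0)$-competitive algorithm.*
2. *Let $T\ge(\beta+1)n^4$. If an $(\alpha,\beta)$-competitive algorithm is cost-oblivious, or leaks at most $T/n^2$ bits, then $\alpha=\Omega(\rho(k))$.*

The earlier bounds were $O(\log k\log n)$, from Marker [FKL+91] with an optimal ORAM [AKL+23], and the logarithmic lower bounds for paging and for ORAM [FKL+91, LN18, HKKS19]. By Theorem 1.3, the two overheads neither add nor multiply.

**Theorem 1.4.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$.*

1. *With $x=\varepsilon^{-1}\log(T/\delta)$, there is an $(\varepsilon,\delta)$-traceDP algorithm that is $(O(\rho(x)),O(x\rho(x)))$-competitive.*
2. *If $T\ge(\beta+1)n^4$ and $\delta\le\varepsilon/\log n$, then every $(\alpha,\beta)$-competitive $(\varepsilon,\delta)$-traceDP algorithm has $\alpha=\Omega\big(\rho\big(\frac1{\varepsilon\log k}\big)\big)$.*

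When part 2 applies and $\varepsilon\le1/\log^2(T/\delta)$, both ratios are $\Theta(\rho(1/\varepsilon))$. For larger $\varepsilon$ we leave an additive gap of $O(\log k\log\log(T/\delta))$.

The two theorems separate DP from cost-obliviousness. Take $k=n^{\Omega(1)}$, constant $\varepsilon$, and $T$ and $1/\delta$ sufficiently large polynomials in $n$. Then trace-DP admits ratio $O(\log n\log\log n)$, while cost-obliviousness requires $\Omega(\log^2n/\log\log\log n)$. In contrast, when cost is measured per request, DP RAMs obey the same logarithmic lower bound as ORAMs [PY19].

We next give the observer a clock. Serving a request, making a transfer, and idling each take one tick. The *timed trace* consists of the trace, the tick of every transfer, and the halting tick. It does not show when individual requests are served, which is why the impossibility result of [GKM+26] does not apply.

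**Theorem 1.5.** *Let $T\ge k$, $0<\varepsilon\le1$, and $0<\delta\le1/2$. There is an algorithm whose timed trace is $(\varepsilon,\delta)$-DP and leaks $O(\log T)$ bits. It is $(O(\rho(k)),\beta)$-competitive for*
$$\beta=O\left(\rho(k)\log T\cdot\left(k+\varepsilon^{-1}\log T\log(T/\delta)\right)\right),$$
*and its expected running time is $O(T+\rho(k)\,\mathsf{OPT}+\beta)$.*

For large $T$, Theorem 1.3 shows that this ratio is optimal among algorithms with such leakage.

**Motivation.** The guarantees suit different uses of a trusted processor with visible memory.

*Scenario 1: Requests from many users.* When each request is a separate secret, trace-DP is the relevant notion. Theorem 1.4 saves transfers by revealing coarse features of the workload.

*Scenario 2: One confidential computation.* When a single secret affects many requests, the total leakage matters. Theorem 1.5 bounds it by $O(\log T)$ bits, counting both addresses and timing.

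**Techniques and Earlier Work.** Suppose the working set exceeds the cache by $c$ pages. A randomly evicted page then returns about $c$ misses later, so the delay between a store and the matching load reveals $c$. Imitating all $\log k$ scales of delay would cost $\log k$ transfers per miss.

We do better by making copies ahead of time. If we store about $2^bc$ random pages that have not been requested recently, then enough copies stay valid to supply about $bc$ evictions. One delay can therefore serve all $c$ within a factor $b$, and all delays can share the same stores. The cost per miss is about $2^b+\log k/\log b$, which explains the triple logarithm. The lower bound shows that copies become stale too quickly for any better scheme.

Our algorithm builds on Marker [FKL+91], and its ORAM subroutine uses ideas of [GO96, PPRY18, AKL+23]. The lower bound adapts the multiscale edge counting of Hubáček, Koucký, Král, and Slívová [HKKS19], which follows Larsen and Nielsen [LN18]. Limiting timing leakage by rarely changing a public rate is due to [AZM10, FRY+14]; Section 4.2 gives a rule for changing it that is competitive in both cost and time. Temporal locality has also been exploited heuristically in ORAM [AKM26].

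## 2 Preliminaries

Let $\ell=\lceil\log k\rceil$. For an interval $I$ of requests, let $\mathsf{OPT}^\circ(I)$ be the offline optimum when the initial cache may be chosen freely. Changing one request changes $\mathsf{OPT}$ and $\mathsf{OPT}^\circ$ by at most $2$, since one can load the changed page and then restore the cache.

Prepend fictitious requests $1,\dots,k$. Partition the sequence greedily into *phases*, which are maximal intervals with at most $k$ distinct pages. In a phase, the $k$ pages of the previous phase are *old* and all other pages are *new*. A page is *marked* once it has been served in the phase. The first phase needs no transfers, and we regard it as having no new pages.

**Fact 2.1** ([FKL+91])**.** *The phases whose predecessors start in an interval $I$ request at most $2\,\mathsf{OPT}^\circ(I)$ new pages within $I$, in total.*

Indeed, a phase with $\nu$ new pages and its predecessor contain $k+\nu$ distinct pages, and each request lies in at most two such pairs of phases.

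We use the Laplace mechanism, composition, and group privacy [DR14]. We also use AboveThreshold [DR14]: given queries of sensitivity $1$, add $\mathrm{Lap}(2/\varepsilon)$ to a threshold and independent $\mathrm{Lap}(4/\varepsilon)$ noise to each query. The index of the first query to reach the threshold is then $\varepsilon$-DP. For $\varepsilon\le1$, a mechanism that is within total variation distance $\delta/4$ of an $\varepsilon$-DP mechanism on every input is $(\varepsilon,\delta)$-DP.

A nonnegative integer random variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$.

The procedure Intersperse [AKL+23] takes two arrays of total length $m$, in independent uniformly random orders, and merges them into one array in uniformly random order. It uses $O(1)$ scratch frames and $O(m)$ transfers of whole items, at addresses that depend only on the two lengths. Since bookkeeping is free, it yields a simple ORAM.

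**Lemma 2.2.** *A set of at most $n$ pages can be kept in memory under the operations* get *(remove a given page),* put*, and* idle*, using $O(1)$ scratch frames. The number of transfers in the first $t$ operations is fixed and is $O(t\log n)$. The distribution of their trace depends only on $t$ and $n$.*

*Proof.* Let $D=\lceil\log n\rceil$. Level $i\in\{0,\dots,D\}$, when present, is a randomly ordered array of $2^{i+1}$ items, at least $2^i$ of which are distinctly named dummies. Initially only level $D$ is present.

An operation reads one unread cell from each present level. This is the cell of the wanted page if the page is there, and otherwise that of the first unread dummy by name. The operation then creates a one-item array holding the inserted page or a dummy.

After operation $t$, let $i\le D$ be largest with $2^i\mid t$. Each level $j<i$ has now been read $2^j$ times. Intersperse the one-item array with the unread items of levels $0,\dots,i-1$ in turn, and delete those levels. Intersperse the resulting $2^i$ items with $2^i$ fresh dummies, or with the unread items of level $D$ if $i=D$. The result is the new level $i$. This rebuild costs $O(2^i)$, which gives the cost bound.

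Fix the operations. A uniformly random order splits into two independent parts: the positions of the items that will be read, and the relative order of the others. Only the second part affects later arrays. By induction, the positions read in each array form a uniformly random sequence of distinct cells, independently across arrays. All other addresses are determined by these. ∎

## 3 A Cost-Oblivious Algorithm

The algorithm has a parameter $h$, a power of two with $2\le h\le2^\ell$. For Theorem 1.3 we take $h=2^\ell$. Let $b=\max\{2,\lfloor\frac12\log\log h\rfloor\}$.

### 3.1 The Public Schedule

Memory contains an ORAM, an append-only *log*, and a *parking array* $P$. The ORAM initially holds $[n]\setminus[k]$. There is one *lane* of each size $m=8b^s$, for $0\le s\le\lceil\log_bh\rceil$.

Execution proceeds in *rounds*. A round stores to the next $2^b+2$ cells of the log and then lets each lane act. Every $\ell$-th round also performs one ORAM operation. A lane of size $m$ repeats a *period* made of four stages of $m$ rounds each. In the $i$-th round of a stage, it acts as follows.

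| Stage | Action of the lane |
|---|---|
| Copy | None. The $m(2^b+2)$ log cells written in this stage form the *batch*. |
| Unpark | Load $P[i]$. |
| Serve | Load one batch cell. |
| Park | Load one batch cell, load $P[i]$, and store to $P[i]$. |

For each period, the batch cells receive a secret, independent, uniformly random labeling by $1,\dots,m(2^b+2)$. The last $2m$ labels are *decoys*.

Unless Section 3.2 says otherwise, log cells receive dummies, a batch load takes the next unused decoy, $P[i]$ is stored back unchanged, loaded items are discarded, and the ORAM idles.

Both $2^b$ and the number of lanes are $O(\Lambda(h))$. Hence
$$x\text{ rounds cost }O\big(x\Lambda(h)+(x/\ell)\log n\big)=O(x\rho(h)/\ell).\tag{1}$$

### 3.2 Serving a Phase

At the start of a phase, the old pages are cached and all other pages are in the ORAM. Marked pages are never evicted. Let $u$ be the current number of unmarked old pages.

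The algorithm keeps a *guess* $c$, initially $1$, and doubles it when a $(c+1)$-st new page is requested. So if $\nu$ new pages have been requested in the phase, its guesses sum to at most $4\nu$. Guess $c$ uses the smallest lane of size $m\ge8c$. Write $m=8cj$, where $1\le j\le b$.

While $u>4c$, the algorithm runs *sessions*, one at a time, each in the next full period of this lane. Between sessions, at most $c$ unmarked old pages are parked in a prefix of $P$. The others form a cached set $V$, so $|V|>3c$. A session does the following.

1. **Copy.** Order $V$ uniformly at random. For $i\le\min\{|V|,m2^b\}$, store the $i$-th page in the batch cell labeled $i$.
2. **Unpark.** Drop the first $c$ pages of the order from the cache and call them *holes*. Load the parked pages into the freed frames.
3. **Serve.** Take requests in turn.
   - A cached page is served at once.
   - For a hole, use the lane's next load. Just before it, drop the first unmarked cached page of the order, which must have a copy in the batch. That page becomes a hole.
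   - For an uncached new page, use the next ORAM operation, even if it falls after this stage. No further request, session, or flush starts before then.

   Stop taking requests when the stage expires, a hole has no replacement in the batch, $u=4c$, the guess must double, or the input ends. An unserved request remains pending.
4. **Park.** Move the $c$ holes from the batch to $P[1],\dots,P[c]$ through a scratch frame.

The holes are always the first $c$ unmarked pages of the order. Their copies are current because they are unmarked. There are $c$ holes and at most $c$ cached new pages, so the cache never overflows.

Once $u\le4c$, the algorithm *flushes*. It puts the cached unmarked pages into the ORAM, loads the parked pages in one unpark stage, and puts those into the ORAM too. There is room for them, because each session ends with at least three cached unmarked pages per parked page. The remaining misses of the phase, at most $4c$, are served from the ORAM into free frames, and the guess no longer changes.

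A phase can end only when $u$ equals the number of new pages served. So the flush comes first, and the invariant holds for the next phase. The guess doubles only when $4c<u\le k$, so $h=2^\ell$ provides a lane for every guess.

### 3.3 Analysis

**Lemma 3.1.** *Condition on the input and on all randomness other than the batch labelings and the ORAM's coins. Then the number of rounds is determined, and the distribution of the trace depends only on this number.*

*Proof.* The conditioning determines the timing of all sessions, the ORAM operations, and the labels loaded in each period. These labels are distinct. Indeed, a page is loaded from the batch either when it is requested, after which it is marked, or in the park stage. So the batch addresses loaded in a period form a uniformly random sequence of distinct cells, independently across periods and lanes. Lemma 2.2 handles the ORAM, and all other addresses are fixed. ∎

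Consider a session, and let $v=|V|$ and $v^*=\max\{c,\lceil v2^{-j}\rceil\}$. List $V$ by the time of its next request, with pages that are never requested last. This list is independent of the session's random order. Let $V^*$ be its last $v^*$ pages.

Imagine marking $V\setminus V^*$ in list order, with the first $c$ unmarked pages of the random order as holes. The session is *lucky* if fewer than $m/2$ of these markings are of holes, and at least $c$ pages of $V^*$ have copies in the batch.

**Lemma 3.2.** *Given the past, a session is unlucky with probability at most $2^{-3m/8}$.*

*Proof.* When $i$ pages remain unmarked, the next page has a uniformly random rank among them. These ranks are independent. So the number of holes marked is a sum of independent indicators with mean
$$\sum_{v^*<i\le v}\frac ci\le cj\ln2=\frac m8\ln2.$$
By the Chernoff bound, it reaches $m/2$ with probability at most $(e\ln2/4)^{m/2}\le2^{-m/2}$.

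If $v\le m2^b$, the batch contains all of $V^*$. Otherwise the number of pages of $V^*$ in the batch is hypergeometric with mean at least $m2^{b-j}\ge m\ge8c$. The Chernoff bound also holds for sampling without replacement [Hoe63], so this number is below $c$ with probability at most $e^{-49m/128}\le2^{-m/2}$. Finally, $2\cdot2^{-m/2}\le2^{-3m/8}$ since $m\ge8$. ∎

In Section 4.2, requests will be supplied at a limited rate. Call a round *starved* if the algorithm is ready to take a request but has been given none. Outside that section there are no starved rounds.

**Lemma 3.3.** *Condition on the execution up to a moment between sessions. Suppose that serving the input up to a given request involves guesses $c_1,\dots,c_r$. With probability at least $1-\eta$, this takes at most*
$$C_1\Big(\ell\sum_ic_i+w+\log(1/\eta)\Big)$$
*rounds, including the completion of the last session or flush. Here $w$ counts the starved rounds before that request is served, and $C_1$ is an absolute integer constant.*

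*Proof.* Call $m$ the *size* of a session. Including the wait for its period, a session takes at most $8m$ rounds. Guess $c$ makes $O(c)$ ORAM calls and at most one flush, and $m=O(c\ell)$. So these take $O(c\ell)$ rounds. It remains to bound the total size of the sessions.

We split the lucky sessions into three classes.

*The last session of each guess.* These have total size $O(\ell\sum_ic_i)$.

*Other sessions in which at least $m/2$ serve rounds are starved or wait for the ORAM.* These have total size $O(w+\ell\sum_ic_i)$.

*All remaining lucky sessions.* We claim that such a session ends with at most $v^*$ unmarked pages in $V$. Otherwise $V^*$ stays unmarked, and no page of $V^*$ is even pending. Luck then guarantees a replacement for every requested hole, so the serve stage must have expired. But fewer than $m/2$ of its rounds loaded a hole, and fewer than $m/2$ were starved or waiting. This is a contradiction.

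So the new value of $u$ satisfies $4c<u'\le v^*+c$. This forces $v^*=\lceil v2^{-j}\rceil$, and hence
$$u'\le u2^{-j}+c+1\le u2^{-j}+\tfrac25u'.$$
Thus $u'\le(5/6)^ju$. A guess therefore has at most $4\ell/j$ such sessions, of total size at most $32c\ell$.

For the unlucky sessions, form a running product with a factor $2^{m/8}$ for each unlucky session and $2^{-m/8}$ for each lucky one. By Lemma 3.2, each factor has conditional mean at most $2^{-m/4}+2^{-m/8}<1$. Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-\eta$, the total unlucky size never exceeds the total lucky size by more than $8\log(1/\eta)$. ∎

*Proof of Theorem 1.3, part 1.* Take $h=2^\ell$, and stop when the input has been served. Each round has a fixed positive number of transfers, so Lemma 3.1 gives cost-obliviousness. Let $\nu\le2\,\mathsf{OPT}$ be the total number of new pages. If $\nu=0$, no round is run. Otherwise Lemma 3.3 gives $O(\ell\nu)$ rounds in expectation, and (1) completes the proof. ∎

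## 4 Differentially Private Algorithms

### 4.1 Proof of Theorem 1.4, Part 1

We keep permanent lanes only for small guesses. We privately cut the input into segments, so that each segment has at most two phases that need large guesses.

Let $\eta=\delta/(20T^2)$ and $\gamma=(12/\varepsilon)\ln(1/\eta)$. Let $h$ be the least power of two that is at least $8\gamma$.

**Segments.** Run AboveThreshold with privacy parameter $\varepsilon/2$ and threshold $k+h/2$ on the number of distinct pages in the current segment. When it halts, the segment ends and a fresh instance begins. The fictitious requests form segment $0$. Let $W_i$ be the union of segments $i-2$, $i-1$, and $i$. At the end of segment $i\ge1$, compute
$$z_i=\big\lceil\mathsf{OPT}^\circ(W_i)+h+\mathrm{Lap}(12/\varepsilon)\big\rceil.$$

**Schedule.** Use Section 3 with parameter $\min\{h,2^\ell\}$, and add one lane whose size varies. This lane performs *sweeps* $r=1,2,\dots$. For each of $c=2h,4h,\dots,2^rh$ in turn, sweep $r$ has a *run* of $C_1\ell$ periods of size $8c$. So sweep $r$ lasts $\Theta(2^rh\ell)$ rounds. A guess $c>h$ is *large*. When a large guess starts or resumes, it waits for the start of its next run and uses this lane, with $j=1$.

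Treat the end of segment $i$ as an end of input, and complete the current session or flush. Then pad the segment to $C_2\ell z_i$ rounds, where $C_2$ is a large integer constant. The next segment restarts the schedule, keeps the ORAM, and resumes the current phase and guess.

The algorithm *fails* if some noise value exceeds $\gamma$ in magnitude, a large guess outlasts its run, or a segment needs more than $C_2\ell z_i$ rounds. It declares the last kind of failure by round $C_2\ell(T+2h)$ of the segment at the latest. After a failure, it serves each remaining request directly with at most two transfers.

**Failure probability.** There are at most $3T$ noise values, and each exceeds $\gamma$ with probability at most $\eta$. Fix values for which none does. Then every segment has at most $k+h$ distinct pages, every real segment but the last has at least $k+h/4$, and
$$\mathsf{OPT}^\circ(W_i)+h/2\le z_i\le\mathsf{OPT}^\circ(W_i)+2h.\tag{2}$$

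Let $\nu_i$ count the new pages requested, up to the end of segment $i$, in the phases that meet segment $i$. No phase contains a segment with more than $k$ distinct pages. So the predecessors of these phases start in $W_i$, and Fact 2.1 gives $\nu_i\le2\,\mathsf{OPT}^\circ(W_i)$.

If a phase and its predecessor both start in segment $i$, then the phase has at most $h$ new pages there. So only the first two phases that meet the segment can use large guesses in it.

Within each segment, apply Lemma 3.3 to every large guess and to every maximal stretch of small guesses. There are at most $2T$ applications in all. Suppose they all succeed. A large guess $c\ge\log(1/\eta)$ then takes at most $2C_1c\ell$ rounds, so it fits in its run. The at most three small stretches of segment $i$ take $O(\ell\nu_i+h)$ rounds.

Now suppose that the large guesses of a phase begin at round $x$ of the segment, and that the largest is $c^*\le2\nu_i$. They finish no later than the first sweep that starts at or after round $x$ and has $2^rh\ge c^*$. Sweep lengths grow geometrically, so this sweep ends by round $O(x+c^*\ell)$. This happens at most twice in the segment. Hence the segment needs $O(\ell\nu_i+h)$ rounds, which is at most $C_2\ell z_i$ by (2). The failure probability is thus at most $5T\eta=\delta/(4T)$.

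**Privacy.** Consider the boundaries and the numbers $z_i$, computed without regard to failure. The probability of a given list of boundaries is a product with one factor per segment, and changing a request affects only one factor. So the boundaries are $(\varepsilon/2)$-DP. Given the boundaries, the vector $(\mathsf{OPT}^\circ(W_i))_i$ has $\ell_1$-sensitivity at most $6$. Therefore $(z_i)_i$ is $\varepsilon$-DP.

The proof of Lemma 3.1 applies to the new schedule. It shows that, unless the algorithm fails, the trace can be sampled from $(z_i)_i$ alone. The trace is thus within distance $\delta/4$ of an $\varepsilon$-DP output.

**Cost.** When the noise is bounded by $\gamma$, there are at most $1+4\,\mathsf{OPT}/h$ segments. Also $\sum_i\mathsf{OPT}^\circ(W_i)\le3\,\mathsf{OPT}$. By (2), $\sum_iz_i=O(\mathsf{OPT}+h)$. By (1), the segments completed before any failure cost $O(\rho(h)(\mathsf{OPT}+h))$. A failure adds $O(\rho(h)(T+h))$ and has probability at most $1/T$. Since $h=O(\varepsilon^{-1}\log(T/\delta))$, the result follows. ∎

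### 4.2 Proof of Theorem 1.5

We run the algorithm of Section 3, with $h=2^\ell$, at a public rate that changes $O(\log T)$ times. Put
$$Q=\lceil2\log(5T)\rceil+1,\qquad\eta=\frac{\delta}{8QT},\qquad B=k+\frac{2Q}{\varepsilon}\ln\frac1\eta.$$
Let $F(x)$ be the offline optimum for the first $\min\{T,\lceil x\rceil\}$ requests. Start from $(t,y,\tau,\mu)=(0,0,1,1)$, and repeat the following while $t<T$.

1. Run $\lceil C_3\ell(\mu+B)\rceil$ rounds, where $C_3$ is a large constant. Follow each round by exactly $g=\lceil\tau/(\ell(\mu+B))\rceil$ ticks. In each of these ticks, take and serve a request if the algorithm can, and idle otherwise.
2. Draw $\xi\sim\mathrm{Lap}(2Q/\varepsilon)$ and test whether $F(t+\tau)+\xi\le y+\mu+B$.
3. If so, set $(t,\tau,\mu)\leftarrow(t+\tau,\,4\tau,\,\mu/2)$. Otherwise, set $(y,\tau,\mu)\leftarrow(y+\mu,\,\tau/2,\,4\mu)$.

**The test can be evaluated online.** Let $p$ be the number of requests served. We maintain $p\ge\min\{T,t\}$ and $F(p)\ge y$. Let $p^*$ be the smaller of $\min\{T,\lceil t+\tau\rceil\}$ and the first index at which $F$ exceeds $y+\mu+2B$.

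If $p<p^*$, the interval $I=(p,p^*]$ satisfies $|I|\le\tau+1$ and
$$\mathsf{OPT}^\circ(I)\le F(p^*)-F(p)\le\mu+2B+1.$$
By Fact 2.1, its guesses sum to $O(\mathsf{OPT}^\circ(I)+k)=O(\mu+B)$. Every starved round, except possibly the first round of the iteration, comes right after $g$ served requests. So there are $O(\ell(\mu+B))$ starved rounds before $p^*$ is reached. A session already in progress ends within $O(k\ell)$ rounds. By Lemma 3.3, step 1 reaches $p^*$ with probability at least $1-\eta$.

Declare failure if $p^*$ is not reached or if $|\xi|>B$. Both events can be detected from $\xi$ and the requests served. After a failure, continue with $g=1$ until the input ends.

If there is no failure, then either $F(t+\tau)$ is known, or it is known to exceed $y+\mu+2B$ and the answer is no. A yes implies that request $\min\{T,\lceil t+\tau\rceil\}$ has been served. A no implies $F(p^*)>y+\mu$. In both cases the invariant is preserved.

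**Cost and time.** Each update satisfies
$$\Delta\mu=-\mu/2+\tfrac72\Delta y,\qquad\Delta\tau=-\tau/2+\tfrac72\Delta t.$$
At the start of every iteration, $y\le\mathsf{OPT}\le T$ and $t<T$. So the current $\mu$ plus half the sum of its earlier values is at most $1+\frac72\mathsf{OPT}$. The same holds for $\tau$ with the bound $1+\frac72T$. Hence $\sum\mu=O(\mathsf{OPT}+1)$ and $\sum\tau=O(T)$. The product $\tau\mu$ doubles in every iteration and never exceeds $(5T)^2$ at the start of one, so there are at most $Q$ iterations.

Thus there are $O(\ell(\mathsf{OPT}+QB))$ rounds, and the ticks between them number $O(T)$ plus the number of rounds. Failure has probability at most $2Q\eta=\delta/(4T)$, and it is followed by $O(\ell T)$ rounds in expectation. Now (1) gives the stated bounds.

**Privacy.** The answers to $Q$ adaptive tests of sensitivity $2$ are $\varepsilon$-DP. By the proof of Lemma 3.1, the timed trace can be sampled from these answers unless there is a failure. This gives $(\varepsilon,\delta)$-DP. In all cases, the timed trace can be sampled from the answers, the failure flag, and the number of rounds after the failure. These have entropy $O(\log T)$. ∎

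## 5 Lower Bounds

Fix an $(\alpha,\beta)$-competitive algorithm with $T\ge(\beta+1)n^4$, and let $L$ be its cost. Uniformly random requests to $k+1$ pages give the classical bound $\alpha=\Omega(\log k)$ [FKL+91]. In particular, $\alpha=\Omega(1)$.

Each hard input below encodes a uniformly random string $X\in[S]^N$. From the trace we extract a string $Z$ that shares a long subsequence with $X$. Privacy then forces $Z$ to be long.

**Lemma 5.1.** *Let $X$ be uniform on $[S]^N$, and let $Z$ be a random string over $[S]$. Let $K$ be the length of their longest common subsequence. If $I(X;Z)\le aN$ and $\mathbb EK\ge N/8$, then $\mathbb E|Z|\ge2^{-8(a+3)}NS$.*

*Proof.* Let $\lambda=\mathbb E|Z|/N$. Given $Z$, we can describe $X$ by the positions of the subsequence in $X$, its positions in $Z$, and the other $N-K$ symbols. Since $\binom zK\le\lambda^Ke^{z/\lambda}$,
$$N\log S-aN\le H(X\mid Z)\le N+N\log e+\mathbb EK\log\lambda+(N-\mathbb EK)\log S.$$
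Hence $\mathbb EK\cdot\log(S/\lambda)\le(a+3)N$. ∎

**Lemma 5.2.** *Let the input be a function of $(X,G)$, where $X$ is uniform on $[S]^N$, $S\le n$, and $G$ is independent of $X$. Suppose that changing one coordinate of $X$ changes at most $1/\varepsilon$ requests. If the algorithm is $(\varepsilon,\delta)$-traceDP with $\delta\le\varepsilon/\log n$, then $I(X;\mathsf{trace})\le8N$.*

*Proof.* By independence, $I(X;\mathsf{trace})\le\sum_iI(X_i;\mathsf{trace}\mid X_{-i},G)$. Fix $X_{-i}$ and $G$. Let $P_s$ be the law of the trace when $X_i=s$, and let $\bar P$ be the average of these laws.

Group privacy gives $P_s(E)\le e\bar P(E)+e\delta/\varepsilon$ for all $E$. So the traces with $P_s>2e\bar P$ have $P_s$-measure at most $2e\delta/\varepsilon$. Also $P_s\le S\bar P$ everywhere. The relative entropy of $P_s$ with respect to $\bar P$ is therefore at most $\log(2e)+(2e\delta/\varepsilon)\log S\le8$. ∎

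Number the transfers $1,\dots,L$. Join each load by an *edge* to the latest earlier store at the same address, if there is one. There are at most $L$ edges, and the trace determines them. An edge from transfer $u$ to transfer $v$ *crosses* $x$ if $u\le x<v$.

### 5.1 Hiding the Size of the Working Set

Let $h_0\le k^{1/4}$ exceed a sufficiently large constant. Put
$$\kappa=\lfloor\tfrac14\log k\rfloor,\qquad d=\lceil\log\log h_0\rceil,\qquad q=4(d+1).$$
Let $S$ be the largest integer with $4q^S\le h_0$, and let $h=4q^S$. Then $S=\Theta(\Lambda(h_0))$ and $2^d\ge S$.

**The input.** A *pass with $c$ extra pages*, for $0\le c\le h$, is defined as follows. Set $g(1)=1$. For $2\le p\le k+h$, draw independent positive integers $g(p)$ with $\Pr[g(p)>i]=2^{-i}$. The pass has *epochs* $0,\dots,\kappa$, each consisting of $k+h$ writes. The $p$-th write of epoch $i$ is to page $p$ if $p\le k+c$ and either $i=0$ or $g(p)\le i$. Otherwise it is to page $1$.

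A *block of type* $s\in[S]$ consists of $h$ independent passes. With $c=4q^s$, the first $h/c$ passes are *active* and have $c$ extra pages. The others have none. A block has at most $k^2$ requests. The input consists of $N=\lfloor T/k^2\rfloor$ blocks with independent uniform types $X_1,\dots,X_N$, padded with requests to page $1$.

For fixed values of $g$, changing one type changes at most $2h(\kappa+1)\le h_0\log k$ requests.

We have $\mathbb E\,\mathsf{OPT}\le5hN$. To see this, keep $[k]$ cached between passes, so that inactive passes are free. In an active pass, epoch $0$ costs at most $2c$. By Chebyshev's inequality, with probability $1-O(k^{-3/4})$ there are $c$ pages of $[k]$ with $g(p)>\kappa$. Swapping them with the extra pages and back costs $2c$. Otherwise the remaining epochs cost at most $2c\kappa$.

**Bundles.** An *$s$-bundle* is a set of $q^s$ edges that cross a common point. A family of $s$-bundles is *sparse* if its bundles are disjoint and no point is crossed by edges from more than $d+1$ of them.

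**Lemma 5.3.** *If $\mathcal F_s$ is a sparse family of $s$-bundles for each $s\in[S]$, then $\sum_sq^s|\mathcal F_s|\le2L$.*

*Proof.* Take a bundle in $\mathcal F_s$ with common point $x$. Any bundle that shares an edge with it has an edge crossing $x$. So at most $(d+1)\sum_{s'<s}q^{s'}\le q^s/2$ of its edges occur in families of smaller index. The remaining edges are distinct across all bundles of all families. ∎

Call an interval of transfers *$s$-rich* if it contains a sparse family of $s$-bundles with at least $h\kappa/32$ edges in total. The transfers of an epoch or block are those made after the preceding request is served and before its own last request is served.

**Lemma 5.4.** *If $\mathbb EL\le Nh\kappa S/16$, then the expected number of blocks $i$ whose transfers are $X_i$-rich is at least $N/8$.*

*Proof.* Condition on the types. Consider epoch $i\ge1$ of an active pass with $c=4q^s$ extra pages. When it begins, at least $c$ pages of $[k+c]$ have no current copy in the cache. Select the first $c$ of them. Given the past, each is requested in this epoch with probability at least $1/2$, independently. So with probability at least $1/2$, at least $c/2$ selected pages are requested. In that case call the epoch *full*.

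For each selected page $p$ that is requested, choose the edge of the first load of its current version in this epoch. The store of this edge precedes the epoch, because the algorithm held no copy between the start of the epoch and this load. The store belongs to the same pass, because $p$ was written in epoch $0$. So all edges chosen for the epoch cross its starting point.

Call a chosen edge *long* if its store lies in an epoch $i'<i-d$. Then $p$ was not written in epoch $i-1$, so $g(p)=i>i'+d$. When a store of $p$ is made in epoch $i'$, the conditional probability that $g(p)>i'+d$ is at most $2^{-d}$. Each store belongs to at most one long chosen edge, since it determines $p$ and hence $i=g(p)$. The expected number of long chosen edges is therefore at most $2^{-d}\,\mathbb EL\le\mathbb EL/S$.

From each full epoch with at most $c/4$ long edges, take $c/4=q^s$ chosen edges that are not long. They form an $s$-bundle contained in epochs $i-d,\dots,i$ of the pass. The bundles obtained in one block thus form a sparse family.

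Each block has $h\kappa/c$ epochs under consideration. A full epoch that yields no bundle has more than $c/4$ long edges. So the expected total number of edges in bundles is at least
$$Nh\kappa/8-\mathbb EL/S\ge Nh\kappa/16.$$
Blocks with fewer than $h\kappa/32$ such edges contribute at most $Nh\kappa/32$ in total, and no block contributes more than $h\kappa/4$. The lemma follows. ∎

**Proposition 5.5.** *If $I(X;\mathsf{trace})=O(N)$ on this input, then $\alpha=\Omega(\log k\cdot\Lambda(h_0))$.*

*Proof.* For each $s$, scan the trace from left to right. Whenever the current piece becomes $s$-rich, place the symbol $s$ at its last transfer and start a new piece. Let $Z$ list all symbols in order of position, with ties broken by value.

Sparse families in disjoint intervals have a sparse union. So Lemma 5.3 gives $|Z|\le64L/(h\kappa)$.

Every $s$-rich interval contains a symbol $s$, since otherwise the scan would have ended a piece sooner. So the types of the blocks counted in Lemma 5.4 form a subsequence of $Z$. Either $\mathbb EL>Nh\kappa S/16$, or Lemmas 5.1 and 5.4 give $\mathbb E|Z|=\Omega(NS)$. In both cases,
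$$5\alpha hN+\beta\ge\mathbb EL=\Omega(Nh\kappa S).$$
Since $\beta\le N$ and $\alpha=\Omega(1)$, we get $\alpha=\Omega(\kappa S)$. ∎

### 5.2 Hiding the Age of a Page

The remaining term is the familiar logarithmic bound for private RAMs [LN18, HKKS19, PY19]. We include a proof for our model, in which each read targets a write of a random age, as in chronogram arguments [PY19].

Assume that $n/k$ exceeds a large constant. Let $w=\lceil\sqrt{nk}\,\rceil$ and $a_s=16^sw$. Let $S=\Theta(\log(n/k))$ be largest with $2a_S\le n$, and let $N=\lfloor T/3\rfloor$.

The input has $n+N$ *steps*, followed by padding. Step $t$ writes page $1+(t\bmod n)$, creating *version $t$*. If $t>n$, it then reads the page of version $t-A_t$. Here $X_t$ is uniform on $[S]$ and $A_t$ is a uniform integer in $[a_{X_t},2a_{X_t})$, independently for each $t$. That version is still current because $A_t<n$. If we draw a candidate age for each pair $(t,s)$ in advance, then $X_t$ affects only one request.

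**Proposition 5.6.** *If $I(X;\mathsf{trace})=O(N)$ on this input, then $\alpha=\Omega(\log(n/k))$.*

*Proof.* We show that $\mathbb EL=\Omega(NS)$, which suffices because $\mathsf{OPT}\le T$ and $\beta\le T$. We may assume $\mathbb EL\le NS/8$.

Assign to step $t$ the transfers made after its write is served and before the next step's write is served. Call step $t>n$ *bad* if version $t-A_t$ is cached when the write of step $t$ is served, or if it was stored in some step $y$ with $t-A_t/2\le y<t$.

The first event has probability at most $k/a_1\le1/16$. For the second, a store of version $x$ in step $y$ can make step $x+A$ bad only if $y-x<A\le2(y-x)$ and $A_{x+A}=A$. Given the past, this equality has probability at most $2/(SA)$. The sum over such $A$ is at most $2/S$. So the expected number of bad steps is at most $N/16+2\,\mathbb EL/S<N/2$.

In a step $t>n$ that is not bad, the first load of the requested version has an edge reaching back more than $A_t/2$ and at most $A_t$ steps.

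Divide the steps into groups of $w$, and let $\Gamma$ list the number of transfers in each group. By concavity, $H(\Gamma)=O((N/w)\log(wS))=O(N)$. From $\Gamma$ and the trace, we can estimate the length of every edge, in steps, to within $w$. For the edge above, the estimate lies in $(a_s/4,4a_s)$ with $s=X_t$. These ranges are disjoint for distinct $s$.

Label each load by the index of the range containing its estimate, if there is one, and let $Z$ list the labels in order. Then $|Z|\le L$ and $I(X;Z)\le I(X;\mathsf{trace})+H(\Gamma)=O(N)$. The steps that are not bad give a common subsequence of $X$ and $Z$, so Lemma 5.1 applies. ∎

### 5.3 Completing the Proofs

*Proof of Theorem 1.3, part 2.* We may assume $\alpha\le n$. A cost-oblivious algorithm then leaks at most $H(L)=O(\log T)=O(T/n^2)$ bits. So under either hypothesis, $I(X;\mathsf{trace})=O(N)$ on both hard inputs. Apply Proposition 5.5 with $h_0=k^{1/4}$, Proposition 5.6, and the bound $\alpha=\Omega(\log k)$. If $h_0$ or $n/k$ is below the required constant, the last bound already covers the corresponding term. Together they give $\alpha=\Omega(\rho(k))$. ∎

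*Proof of Theorem 1.4, part 2.* Take $h_0=\min\{k^{1/4},1/(\varepsilon\log k)\}$. In both hard inputs, one coordinate of $X$ then affects at most $1/\varepsilon$ requests. Lemma 5.2 gives $I(X;\mathsf{trace})\le8N$, and we conclude as in the previous proof. ∎
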